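# A Binary Search Method of Derivative Estimation for Stochastic Models with Monotone Sample Performances

Claude

*Autonomous unpublished manuscript*

We construct unbiased derivative estimators for monotone sample performances with values in $[0,1]$. The performance may be discontinuous and is accessed only by evaluation at chosen points. Whenever the model has a weak derivative in a scalar parameter, there is an unbiased estimator that takes just two values: the infimum and the supremum of the true derivative over all such performances. No estimator that is unbiased on this class has a smaller range. The estimator requires one binary search along a random chain, and it is minimax optimal in every such model up to a logarithmic factor in the number of evaluations. The general chain comes from an existence argument. Under regularity conditions, we give explicit chains for smooth densities with a dominating perturbation and for Archimedean copulas whose frailty has a density. For the dependence parameter of a large homogeneous Clayton portfolio with $n$ names and a fixed maturity, the optimal mean squared error from $N\ge\sqrt n$ evaluations has order $n/N$ for bounded performances. For monotone performances it has order $\sqrt n/N$ if evaluations are nonadaptive, and $(\log n)/N$ if they are adaptive. The lower bounds allow the performance to depend on an auxiliary random number.

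*Key words:* simulation; stochastic derivative estimation; discontinuous sample performance; monotonicity; weak derivative; Archimedean copula.

## 1. Introduction

Sensitivity analysis and gradient-based optimization by simulation need derivative estimators with small variance (Fu, 2015). Infinitesimal perturbation analysis often provides them when the sample performance is continuous (Glasserman, 1991). The likelihood ratio (LR) and weak derivative methods allow an arbitrary bounded performance (Glynn, 1990, Pflug, 1996), but their variance typically grows with the number of inputs affected by the parameter.

The generalized likelihood ratio (GLR) method of Peng et al. (2018) extends this generality to structural parameters. Peng et al. (2020) develop it for uniform random numbers as inputs, with two boundary evaluations per input, and apply it to credit portfolios under Archimedean copulas. One formula then serves all payoffs. Conditional Monte Carlo can be much more accurate, but it uses the structure of the payoff (Chen and Glasserman, 2008, Fu et al., 2009, Hong et al., 2014). Recent general treatments either remain weighting methods of GLR type (Ren and Fu, 2024) or need the discontinuity surfaces (Lakshtanov, 2026).

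This leaves open how accurate an unbiased method can be without looking inside the performance. For arbitrary bounded performances, the limit is set by the total variation norm of the weak derivative. Many performances of interest are monotone, however, including tranche losses, project completion indicators, and one-sided first-passage indicators. We show that the limit for this class is set, up to a logarithm, by the range of the derivative itself, which can be far smaller.

The idea comes from the boundary terms of Peng et al. (2020). In a simple model, the boundary pairs of all inputs can be joined end to end in one increasing chain. A monotone indicator changes at most once along the chain, so a binary search evaluates all the boundary terms. Theorem 1 shows that every weak derivative has a representation of this kind, even when the model is not stochastically monotone in the parameter. Theorem 2 gives a lower bound for every model. Theorems 3 and 4 give explicit constructions, and Theorem 5 shows that both adaptivity and the logarithmic cost are needed.

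Several ingredients are classical. We use the ordered couplings of Strassen (1965) and a version for measures of flow decomposition (Ford and Fulkerson, 1962); Gabrielli and Minelli (2019) relate stochastic order to flows. The range of the derivative is the infinitesimal form of the total ordered variation of Kamihigashi and Stachurski (2019). Locating a critical component in a random order is the basis of permutation Monte Carlo (Elperin et al., 1991). Ron et al. (2012) estimate the influence of a monotone Boolean function along random chains, and Novak (1992) shows that adaptivity helps in randomized integration of monotone functions. To our knowledge, the chain representation of a general weak derivative and the resulting minimax bounds are new.

Section 2 states the problem. Section 3 develops the method, Section 4 applies it, and Section 5 concludes. Proofs are in Appendix A.

## 2. Problem Formulation

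Let $X=g(U;\theta)\in\mathbb R^n$, where $U$ is a vector of independent $\mathcal U(0,1)$ random numbers and $\theta\in\mathbb R^m$. Let $U_0$ be another independent uniform random number, which stands for any randomness unrelated to $\theta$. At a fixed $\theta$, we wish to estimate

$$D(\varphi):=\nabla_\theta\,\mathbb E[\varphi(g(U;\theta),U_0)]. \tag{1}$$

Order $\mathbb R^n$ coordinatewise, and write $x<y$ if $x\le y$ and $x\ne y$. A set is *increasing* if its indicator is nondecreasing. Let $\mathcal B$ be the class of Borel functions $\varphi:\mathbb R^n\times(0,1)\to[0,1]$. Let $\mathcal M\subset\mathcal B$ consist of those that are nondecreasing in the first argument. Other bounded monotone performances reduce to $\mathcal M$ by an affine change of scale.

An estimator knows the model but learns about $\varphi$ only by evaluating it. It is *nonadaptive* if it chooses all evaluation points, possibly at random, before seeing any value. Finite differences with a preset step, LR, GLR, and weak derivative estimators are nonadaptive, as are their randomized quasi-Monte Carlo versions. For scalar $\theta$, define

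$$\mathcal R_N(\mathcal F):=\inf_{\widehat D}\ \sup_{\varphi\in\mathcal F}\ \mathbb E[(\widehat D-D(\varphi))^2].$$

The infimum covers all estimators, biased or not, whose expected number of evaluations is at most $N$ for every $\varphi\in\mathcal F$. Its restriction to nonadaptive estimators is denoted by $\mathcal R_N^{\rm na}(\mathcal F)$.

**Example 1 Uniform Inputs with a Common Shift.** Let $X_i=\theta_i+U_i+U_{n+1}$. Conditional on $U_{n+1}$, the GLR estimator of the $i$th derivative has only boundary terms. It is the performance at $U_i=1$ minus the performance at $U_i=0$. The gradient takes $2n$ evaluations.

Now draw independent uniforms $W_1,\dots,W_n$. Start at $\theta+W$ and add one to each coordinate, in increasing order of the $W_i$. Given $W_i=s$, coordinate $i$ moves from $\theta_i+s$ to $\theta_i+s+1$. At that step the other coordinates are independent and uniform on $(\theta_j+s,\theta_j+s+1)$. Each step therefore has the law of the corresponding boundary pair. For a monotone indicator, at most one of the $n$ differences is nonzero, and $\lceil\log_2(n+2)\rceil$ evaluations determine all of them.

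**Example 2 Archimedean Copulas.** Let the frailty $Y>0$ have density $f_Y(\cdot;\theta)$, distribution function $F_Y$, and Laplace transform $\psi_\theta$. Following Marshall and Olkin (1988), generate default times by

$$\tau_i=H_i^{-1}(-(\log U_i)/Y),\qquad H_i(t)=\int_0^t h_i(s;\theta)\,ds, \tag{2}$$

where $Y$ is independent of the $U_i$, $h_i>0$, $H_i$ is finite, and $H_i(\infty)=\infty$. Taking $H_i=\psi_\theta^{-1}\circ\bar F_i$ gives marginal survival functions $\bar F_i$ and an Archimedean survival copula. The LR and GLR weights for the dependence parameter contain one term for each of the $n$ names.

## 3. A Binary Search Method

### 3.1. General Theory

The general result needs one condition.

**(A.1)** There is a vector $\nu=(\nu_1,\dots,\nu_m)$ of finite signed measures such that $\nabla_\theta\mathbb E[\phi(X)]=\int\phi\,d\nu$ for every bounded Borel $\phi$.

This holds whenever an LR or GLR formula with integrable weights, with or without boundary terms, is valid for all bounded Borel performances. Necessarily $\nu(\mathbb R^n)=0$. For a signed measure $\sigma$ with Jordan decomposition $\sigma^+-\sigma^-$, let $\|\sigma\|$ be the total mass of $\sigma^++\sigma^-$.

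Adjoin a least point $\bot$ and a greatest point $\top$ to $\mathbb R^n$, with $\varphi(\bot,\cdot)=0$ and $\varphi(\top,\cdot)=1$. A *labeled chain* is a random finite sequence

$$\bot=Z_0<Z_1<\dots<Z_M=\top$$

with a label $k_j$ on each step $(Z_{j-1},Z_j)$. Draw independent uniforms $U_0$ and $V$, independent of the chain, and set

$$J:=\min\{j:\varphi(Z_j,U_0)>V\}. \tag{3}$$

For $\varphi\in\mathcal M$, binary search finds $J$ with at most $\lceil\log_2M\rceil$ evaluations.

**Theorem 1** *Suppose (A.1) holds. Let $v_0,\dots,v_m$ be affinely independent points whose convex hull contains $D(\varphi)$ for every $\varphi\in\mathcal M$. Write the barycentric coordinates of $z\in\mathbb R^m$ as $a_k+\xi_k^Tz$, and put*

$$L:=1+\frac12\sum_{k=0}^m\|\xi_k^T\nu\|.$$

*There is a labeled chain, not depending on $\varphi$, with $\mathbb E[M]=L$ and*

$$\mathbb E[v_{k_J}]=D(\varphi)\qquad\text{for all }\varphi\in\mathcal M.$$

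*The estimator $G=v_{k_J}$ uses at most $1+\log_2L$ evaluations on average.*

For scalar $\theta$, define

$$c_+:=\sup_{\varphi\in\mathcal M}D(\varphi),\qquad c_-:=-\inf_{\varphi\in\mathcal M}D(\varphi),\qquad c:=c_++c_-.$$

Both $c_+$ and $c_-$ lie in $[0,\|\nu\|/2]$. We exclude the trivial case in which $D$ vanishes on $\mathcal M$.

**Corollary 1** *Suppose (A.1) holds.*

*(i) For scalar $\theta$, some estimator with values in $\{-c_-,c_+\}$ is unbiased on $\mathcal M$. Its variance is $(c_+-D(\varphi))(c_-+D(\varphi))\le c^2/4$. It uses at most $1+\log_2(1+\|\nu\|/c)$ evaluations on average.*

*(ii) Suppose every component of $D(\varphi)$ is nonnegative on $\mathcal M$, and let $\bar c:=\sup_{\mathcal M}\|D(\varphi)\|_1$. Some estimator with values in $\{0,\bar ce_1,\dots,\bar ce_m\}$, where $e_j$ is the $j$th unit vector, is unbiased on $\mathcal M$ for the whole gradient. It uses at most $1+\log_2(1+\sum_j\|\nu_j\|/\bar c)$ evaluations on average.*

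**Remark 1** An interval that contains the values of an unbiased estimator contains its mean, so the range in (i) cannot be reduced. The proof uses only that $\nu$ is finite with total mass zero. It therefore also covers higher-order weak derivatives and differences of two distributions. Theorem 1 bounds the number of evaluations of $\varphi$, and does not bound the work of generating the chain.

**Theorem 2** *Suppose (A.1) holds and $\theta$ is scalar. For every integer $N\ge1$,*

$$\frac{\|\nu\|^2}{256N}\le\mathcal R_N(\mathcal B)\le\frac{\|\nu\|^2}{4N},$$

$$\frac{c^2}{256N}\le\mathcal R_N(\mathcal M)\le\frac{c^2}{2N}\Big[1+\log_2\Big(1+\frac{\|\nu\|}{c}\Big)\Big],\qquad \mathcal R_N^{\rm na}(\mathcal M)\le\frac{c\|\nu\|}{2N}.$$

Thus monotonicity replaces $\|\nu\|$ by $c$ in every model, at the cost of a logarithm of their ratio.

### 3.2. Dominating Perturbations

Suppose $\theta$ is scalar and $X$ has a positive density $p$ on $\mathbb R^n$. For a vector field $w$, put $d_w:=-\operatorname{div}(pw)/p$. When $g$ is a smooth diffeomorphism in $u$ and $b(g(u;\theta))=\partial_\theta g(u;\theta)$, the interior GLR weight is $d_b$. For monotone performances, we can work with any field that dominates $b$.

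**(A.2)** Condition (A.1) holds with $\nu=-\operatorname{div}(pb)\,dx$. The field $w$ satisfies $w_i\ge|b_i|$ for all $i$. The functions $pb_i$ and $pw_i$ are continuously differentiable, and they and their derivatives in $x_i$ are integrable. Finally, $\kappa:=\frac12\mathbb E|d_w(X)|>0$.

For $s=\pm1$, let $\Phi_{i,s}:=p\,(w_i+sb_i)/2\ge0$. Generate a chain as follows.

(i) Draw $Z_1$ from the density $p\,d_w^-/\kappa$, and label this step $0$.

(ii) From a point $x$, choose $(i,s)$ with weight $(\partial_i\Phi_{i,s}(x))^+$, or choose to stop with weight $p(x)d_w^+(x)$.

(iii) If $(i,s)$ is chosen, increase $x_i$ until $\Phi_{i,s}$ first returns to its current value, label the step $s$, and go to (ii). Otherwise move to $\top$ with label $0$.

**Theorem 3** *Under (A.2), $G=\kappa k_J\in\{-\kappa,0,\kappa\}$ is unbiased on $\mathcal M$. Its expected number of evaluations is at most*

$$1+\log_2\Big(2+\frac1{2\kappa}\sum_{i,s}\int|\partial_i\Phi_{i,s}|\,dx\Big).$$

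**Remark 2** The root finding in (iii) involves the model and never the performance. The moves resemble those of event-chain Monte Carlo (Bernard et al., 2009).

### 3.3. Archimedean Copulas

For model (2), with $X=\tau$, there is a construction in closed form. Put $\zeta_i:=\nabla_\theta\log h_i$ and

$$S:=\nabla_\theta\log f_Y(Y)+\sum_{i=1}^n\Big[\zeta_i(\tau_i)-Y\int_0^{\tau_i}\zeta_i(t)h_i(t)\,dt\Big]. \tag{4}$$

For a dependence parameter, $S$ is the weight produced by the combination of LR and GLR in Peng et al. (2020, Section 3.3).

**(A.3)** The vectors $\nabla_\theta\log f_Y(Y)$ and $\zeta_i(\tau_i)$ are integrable, and $\nabla_\theta\mathbb E[\phi(Y,\tau)]=\mathbb E[\phi(Y,\tau)S]$ for every bounded Borel $\phi$.

Fix $\gamma>0$. Each occurrence of $U$ in the following steps is a fresh uniform random number.

(i) Set $R=U^{-1/\gamma}$.

(ii) For each $i$, start from $y=1/R$ and $z=-R\log U$. Repeatedly increase $y$ by $-(\log U)/z$ and then replace $z$ by $Uz$, until $y>R$. This defines a right-continuous step function $z_i(y)$ on $[1/R,R]$. Put $\tau_i(y)=H_i^{-1}(z_i(y))$.

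(iii) Use binary search over the jumps of $\tau(y)$ to find the one at which $\varphi(\tau(y),U_0)>V$ ceases to hold. If there is none, return $G=0$. Otherwise let $y^*$ be its location, $i^*$ the coordinate that jumps, and $t^*$ the new value of that coordinate. Return

$$G=\max(y^*,1/y^*)^\gamma\,\big[\nabla_\theta F_Y(y^*)-y^*f_Y(y^*)\,\zeta_{i^*}(t^*)\big]. \tag{5}$$

**Theorem 4** *Under (A.3), estimator (5) is unbiased for the whole gradient $D(\varphi)$, for every $\varphi\in\mathcal M$. It uses at most $1+\log_2(2+2n/\gamma)$ evaluations on average. For fixed $\gamma$, generating and searching the chain takes $O(n\log n)$ further operations on average, counting an evaluation of $H_i^{-1}$ as one operation.*

Formula (5) involves a single name, whereas (4) sums over all names. It requires a frailty density, so it does not cover the Ali–Mikhail–Haq family.

**Example 3 The Clayton Copula.** Let $Y$ be gamma distributed with shape $1/\alpha$ and unit scale, and let $\tau_i$ be exponential with rate $\lambda_i$. Then $H_i(t)=e^{\alpha\lambda_it}-1$. Take $\theta=(\alpha,\log\lambda_1,\dots,\log\lambda_n)$. The only nonzero components of $\zeta_i(t)$ are $1/\alpha+\lambda_it$, for $\alpha$, and $1+\alpha\lambda_it$, for $\log\lambda_i$.

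**Corollary 2** *In Example 3, (A.3) holds. Take $\gamma=1/(2\alpha)$ and $\varphi\in\mathcal M$. For a constant $C_\alpha$ depending only on $\alpha$:*

*(i) if $\varphi$ depends on $\tau$ only through $(\min(\tau_i,T))_{i\le n}$, then $\|G\|_1\le C_\alpha(1+T\max_i\lambda_i)$;*

*(ii) without this restriction, $\mathbb E\|G\|_1^2\le C_\alpha(\log\log n)^2$ for $n\ge3$.*

## 4. Applications

### 4.1. Stopping Time Problems

Let $X_k=\theta(\varepsilon_1+\dots+\varepsilon_k)$ for $k\le n$, with independent standard normal $\varepsilon_k$. The class $\mathcal M$ contains the indicator of passage above any boundary by time $n$. It also contains the indicator of an alarm under any rule that fires no later on a higher path. At $\theta=1$, the LR weight $\sum_k(\varepsilon_k^2-1)$ has variance $2n$. Define

$$w_k(x)=\sqrt k\,B(x),\qquad B(x)=\frac1\beta\log\sum_{j=1}^n2\cosh\frac{\beta x_j}{\sqrt j},\qquad\beta=\sqrt{2\log(2n)}.$$

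**Proposition 1** *At $\theta=1$ and for $n\ge2$, the estimator of Theorem 3 with this field is unbiased on $\mathcal M$, satisfies $|G|\le C\log n$, and uses at most $C\log n$ evaluations on average. Here $C$ is an absolute constant.*

### 4.2. Credit Risk Derivatives

The surviving fraction of a tranche of a collateralized debt obligation is a nondecreasing function of the truncated default times. This remains true with random recoveries, represented by $U_0$, and with any monotone contagion rule. Under a Clayton copula, Corollary 2 gives the dependence sensitivity and all $n$ hazard-rate sensitivities from one binary search. For bounded hazard rates and a fixed maturity, the sum of their variances is bounded independently of $n$.

The next result determines the optimal error for the dependence parameter.

**Theorem 5** *Fix $\alpha,\lambda,T>0$. In Example 3, let all $\lambda_i=\lambda$, let $X=(\min(\tau_i,T))_{i\le n}$, and differentiate with respect to $\alpha$. For all sufficiently large $n$ and all integers $N\ge1$,*

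$$\mathcal R_N(\mathcal B)\asymp\frac nN,\qquad\mathcal R_N^{\rm na}(\mathcal M)\asymp\min\Big(1,\frac{\sqrt n}N\Big),\qquad\mathcal R_N(\mathcal M)\asymp\min\Big(1,\frac{\log n}N\Big).$$

*The implied constants and the threshold on $n$ depend only on $\alpha,\lambda,T$.*

GLR attains the first rate, so it is optimal if only boundedness is known. Averages of (5) attain the third once $N$ exceeds a constant multiple of $\log n$. The second rate shows that no nonadaptive variance reduction technique can close the gap between them. All our lower bounds use performances that depend on $U_0$.

## 5. Conclusions

For a monotone performance in a model with a weak derivative, a scalar derivative is an affine function of the success probability of a coin that can be flipped by one binary search. This gives an unbiased estimator of the smallest possible range, and it determines the minimax error in every such model up to a logarithm. For Clayton portfolios, the method has a closed form and attains the optimal order in both portfolio size and budget. Two questions remain open: which other models admit chains that are cheap to generate, and what the exact logarithmic factor is in a given model.

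## Appendix A: Theoretical Supplements

For $\varphi\in\mathcal M$, the set $A=\{x:\varphi(x,U_0)>V\}$ is increasing. Condition (A.1) and Fubini's theorem give

$$D(\varphi)=\mathbb E[\nu(A)]. \tag{6}$$

It therefore suffices to prove unbiasedness for indicators of increasing Borel sets. It also follows that $c_+$ and $-c_-$ are the supremum and infimum of $\nu$ over these sets. Write $\bar A=A\cup\{\top\}$, and treat $\bot$ and $\top$ as isolated points.

**Lemma 1** *Let $\pi$ be a finite measure on triples $(x,y,k)$, with $x<y$ and $k$ in a finite set. Suppose its $x$-marginal is $\delta_\bot+\rho$ and its $y$-marginal is $\delta_\top+\rho$, where $\rho$ is a measure on $\mathbb R^n$. Starting at $\bot$, generate steps from the conditional law of $(y,k)$ given $x$ until $\top$ is reached. Then $\mathbb E[M]$ is the mass of $\pi$. For every increasing Borel set $A$, the label of the step that enters $\bar A$ equals $k$ with probability*

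$$\int[\mathbf 1_{\bar A}(y)-\mathbf 1_{\bar A}(x)]\,\pi(dx,dy,k).$$

*Proof.* Let $Q$ be the transition kernel restricted to destinations in $\mathbb R^n$. The marginal conditions give $\rho=\delta_\bot Q+\rho Q$. Put $\rho_j=\delta_\bot Q^j$, which is the law of $Z_j$ restricted to $\mathbb R^n$. Iteration gives

$$\rho=\rho_1+\dots+\rho_j+\rho Q^j.$$

Hence $\eta:=\rho-\sum_{j\ge1}\rho_j$ satisfies $0\le\eta\le\rho$ and $\eta Q=\eta$.

The function $u(x)=\sum_i\operatorname{arccot}x_i$, with arccot valued in $(0,\pi)$, is bounded, positive, and strictly decreasing. Thus $Qu<u$ holds $\rho$-almost everywhere. Since $\int(u-Qu)\,d\eta=0$, we have $\eta=0$.

The expected number of steps in any Borel set of triples therefore equals its $\pi$-measure. This gives $\mathbb E[M]$. Exactly one step enters $\bar A$, and $\mathbf 1_{\bar A}(y)-\mathbf 1_{\bar A}(x)$ is the indicator of that step. □

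### Proof of Theorem 1 and Corollary 1

We use Strassen's theorem in the following form (Kamae et al., 1977, Theorem 1). Suppose $P$ and $P'$ are probability measures on a Polish space with a closed partial order, and $P(A)\le P'(A)$ for all increasing Borel sets $A$. Then they have a coupling concentrated on $\{x\le y\}$.

We have $\sum_ka_k=1$ and $\sum_k\xi_k=0$. Also $a_k\ge0$, because $D(0)=0$ lies in the simplex. Put

$$\sigma_k=\xi_k^T\nu,\qquad P_k=\sigma_k^-+a_k\delta_\bot,\qquad P_k'=\sigma_k^++a_k\delta_\top.$$

The measures $P_k$ and $P_k'$ are mutually singular, and each has mass $a_k+\|\sigma_k\|/2$. Every increasing Borel subset of the extended space, other than the empty set and the whole space, has the form $\bar A$. For such a set,

$$P_k'(\bar A)-P_k(\bar A)=a_k+\xi_k^T\nu(A)\ge0, \tag{7}$$

since $\nu(A)=D(\mathbf 1_A)$ lies in the simplex. Strassen's theorem gives a coupling $\pi_k$ of $P_k$ and $P_k'$ concentrated on $\{x\le y\}$; take $\pi_k=0$ if their mass is zero. By mutual singularity, $\pi_k$ is concentrated on $\{x<y\}$.

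Give $\pi_k$ the label $k$, and let $\pi$ be the sum of these measures. Since $\sum_k\sigma_k=0$, we can set $\rho=\sum_k\sigma_k^-=\sum_k\sigma_k^+$. Lemma 1 applies and gives $\mathbb E[M]=L$. By (7), the probability of label $k$ is the $k$th barycentric coordinate of $\nu(A)$. Thus $\mathbb E[v_{k_J}]=\nu(A)$ for $\varphi=\mathbf 1_A$, and (6) gives unbiasedness. Jensen's inequality gives $\mathbb E\lceil\log_2M\rceil\le1+\log_2L$.

For Corollary 1(i), take the vertices $-c_-$ and $c_+$. Then $\sigma_1=-\sigma_0=\nu/c$ and $L=1+\|\nu\|/c$. For (ii), take $0,\bar ce_1,\dots,\bar ce_m$. Then $\sigma_j=\nu_j/\bar c$ for $j\ge1$ and $\sigma_0=-\sum_j\nu_j/\bar c$, so $L\le1+\sum_j\|\nu_j\|/\bar c$. □

### Proof of Theorem 2

**Lemma 2** *Let $A_1\supset\dots\supset A_{2K}$ be Borel sets. Suppose the differences $\nu(A_{2r-1})-\nu(A_{2r})$ have a common sign and absolute values at least $\Delta$. Suppose $\mathcal F$ contains $\mathbf 1\{x\in A_{j(u_0)}\}$ for every step function $j$. Then*

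$$\mathcal R_N(\mathcal F)\ge\frac{\Delta^2}{64}\min\Big(1,\frac{\max(1,\log_3K)}N\Big),\qquad\mathcal R_N^{\rm na}(\mathcal F)\ge\frac{\Delta^2}{64}\min\Big(1,\frac KN\Big).$$

*Proof.* Divide $(0,1)$ into $\ell$ equal cells. Define two priors $P_\pm$ by setting $j=2r-\chi$ independently on each cell. Here $r$ is uniform on $\{1,\dots,K\}$, and $\chi$ is an independent Bernoulli variable with mean $1/2\pm\eta$. As $\ell\to\infty$, $D(\varphi)$ converges in $L^2(P_\pm)$ to constants $D_\pm$ with $|D_+-D_-|\ge2\eta\Delta$.

For an evaluation at $(x,u_0)$, put $q=\lceil\#\{j:x\in A_j\}/2\rceil$. Tell the estimator whether the cell of $u_0$ has $r<q$, $r=q$, or $r>q$. If $r=q$, also reveal the bit $\chi$ of that cell. This information determines $\varphi(x,u_0)$, so it can only help.

Given the history, the index $r$ of each cell is uniform on an interval $I$ of integers. Consider the sum of $\log_3(K/|I|)$ over the cells. It starts at zero and never decreases. Its conditional expected increase in one evaluation is the base-three entropy of a three-valued answer, and so is at most one. Each cell whose bit has been revealed contributes $\log_3K$. Each evaluation also reveals at most one bit. The expected number of revealed bits is therefore at most

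$$H:=N/\max(1,\log_3K).$$

A nonadaptive evaluation has $r=q$ with probability at most $1/K$, so in that case we may take $H=N/K$.

Given the history, a three-valued answer has the same law under both priors. For $\eta\le1/4$, each newly revealed bit contributes

$$2\eta\log\frac{1+2\eta}{1-2\eta}\le16\eta^2$$

to the relative entropy. Choose $\eta^2=1/(32\max(1,H))$. By the chain rule, the laws of the complete history, including the estimator's own randomness, have relative entropy at most $1/2$. By Pinsker's inequality, their common part has mass at least $1/2$. Hence

$$\mathbb E_+(\widehat D-D_+)^2+\mathbb E_-(\widehat D-D_-)^2\ge\frac{(D_+-D_-)^2}4\ge\eta^2\Delta^2.$$

Letting $\ell\to\infty$ and using the triangle inequality in $L^2$ shows that the worst-case mean squared error is at least $\eta^2\Delta^2/2$. □

For the lower bounds in Theorem 2, apply the lemma with $K=1$ and $A_2=\emptyset$. For $\mathcal B$, let $A_1$ be a positive Hahn set, so that $\Delta=\|\nu\|/2$. For $\mathcal M$, take increasing sets with $|\nu(A_1)|$ tending to $\max(c_+,c_-)\ge c/2$.

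For the upper bound on $\mathcal B$, draw $Z$ from $|\nu|/\|\nu\|$ and return

$$\|\nu\|\,\frac{d\nu}{d|\nu|}(Z)\,\big(\varphi(Z,U_0)-\tfrac12\big).$$

This classical weak derivative estimator is unbiased and bounded by $\|\nu\|/2$. Average $N$ copies.

For $\mathcal M$, suppose one copy of the estimator in Corollary 1(i) costs at most $b$ evaluations on average. If $N\ge b$, average $\lfloor N/b\rfloor$ copies. Otherwise return $(c_+-c_-)/2$. In both cases the mean squared error is at most $c^2b/(2N)$. Binary search allows $b=1+\log_2(1+\|\nu\|/c)$. Evaluating the entire chain is nonadaptive and allows $b=L-1=\|\nu\|/c$. □

### Proof of Theorem 3

Put $\sigma_{i,s}=-\partial_i\Phi_{i,s}\,dx$. On almost every line parallel to $e_i$, the restriction $\phi$ of $\Phi_{i,s}$ is nonnegative, continuously differentiable, and integrable together with its derivative. It therefore tends to zero at both ends.

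By Sard's theorem, almost every positive level is attained at finitely many points. These alternate between upcrossings and downcrossings, starting with an upcrossing and ending with a downcrossing. By the area formula, $(\phi')^+dt$ and $(\phi')^-dt$ are the integrals over levels of the counting measures of upcrossings and downcrossings, respectively. The first-return map in step (iii) thus carries $\sigma_{i,s}^-$ to $\sigma_{i,s}^+$. Let $\pi_{i,s}$ be the resulting coupling, with label $s$.

The measure $\sigma:=\sum_{i,s}\sigma_{i,s}=p\,d_w\,dx$ has total mass zero, so $\sigma^+$ and $\sigma^-$ each have mass $\kappa$. Define

$$\pi=\frac1\kappa\Big(\sum_{i,s}\pi_{i,s}+\delta_\bot\otimes\sigma^-+\sigma^+\otimes\delta_\top\Big),$$

with label $0$ on the last two terms. The identity

$$\sum_{i,s}\sigma_{i,s}^-+\sigma^+=\sum_{i,s}\sigma_{i,s}^++\sigma^-$$

verifies the marginal conditions of Lemma 1. The associated chain is the one in Section 3.2. For $\varphi=\mathbf 1_A$, the lemma gives

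$$\mathbb E[\kappa k_J]=\sum_{i,s}s\,\sigma_{i,s}(A)=-\int_A\operatorname{div}(pb)\,dx=\nu(A).$$

The mass of $\pi$ is $2+\sum_{i,s}\|\sigma_{i,s}\|/(2\kappa)$, and Jensen's inequality gives the cost. □

### Proof of Theorem 4

Let $\Pi_i$ be independent Poisson processes on $(0,\infty)^2$ with intensities $h_i(t)\,dy\,dt$, independent of $R$. Set

$$\tau_i(y)=\min\{t:(y',t)\in\Pi_i,\ y'\le y\}.$$

Then $\tau(y)$ has the conditional law of $\tau$ given $Y=y$. The process $z_i(y)=H_i(\tau_i(y))$ jumps at rate $z_i(y)$ to a uniform point below its current value. Its restriction to $[1/R,R]$ is therefore the process generated in step (ii).

Since $\mathbb E[z_i(y)]=1/y$, the number $M'$ of jumps in this window has mean $2n\,\mathbb E[\log R]=2n/\gamma$. The search has $M'+2$ possible outcomes, which gives the bound on evaluations. At each stage, select the median of the remaining jumps in linear time and update the state from the left endpoint of the remaining interval. The total work is $O(M'+n\log(M'+2))$, whose mean is $O(n\log n)$.

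Fix an increasing Borel set $A$. Along the whole path $y\in(0,\infty)$, at most one jump exits $A$. Let $\mathcal E$ be the event that there is one, and denote it by $(y^*,i^*,t^*)$. Write $\tau^{i,t}$ for $\tau$ with $\tau_i$ replaced by $\min(\tau_i,t)$, and put

$$a_i(y,t)=\mathbb E[\mathbf 1_A(\tau(y))-\mathbf 1_A(\tau(y)^{i,t})].$$

The Mecke formula states that

$$\mathbb E\sum_{z\in\Pi}\phi(z,\Pi)=\int\mathbb E[\phi(z,\Pi\cup\{z\})]\,\Lambda(dz)$$

for a Poisson process with diffuse $\sigma$-finite intensity $\Lambda$ and measurable $\phi\ge0$ (Last and Penrose, 2017, Theorem 4.1). It shows that on $\mathcal E$ the exit jump has density $h_i(t)a_i(y,t)$.

Given $Y=y$, the default times are independent, and $\tau_i$ has density $yh_i(t)\mathbb P(\tau_i(y)>t)$. Consequently,

$$\begin{aligned}
&\mathbb E\Big[\mathbf 1_A(\tau)\Big(\zeta_i(\tau_i)-y\int_0^{\tau_i}\zeta_ih_i\,dt\Big)\,\Big|\,Y=y\Big]\\
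&\quad=y\int\zeta_i(t)h_i(t)\,\mathbb E\big[\mathbf 1\{\tau_i(y)>t\}\big(\mathbf 1_A(\tau(y)^{i,t})-\mathbf 1_A(\tau(y))\big)\big]\,dt\\
&\quad=-y\int\zeta_i(t)h_i(t)a_i(y,t)\,dt.
\end{aligned}\tag{8}$$

This is a form of the Poisson perturbation formula (Last and Penrose, 2017, Chapter 19). Fubini's theorem applies, uniformly in $A$, because

$$\iint yf_Y(y)\|\zeta_i(t)\|_1h_i(t)e^{-yH_i(t)}\,dt\,dy=\mathbb E\|\zeta_i(\tau_i)\|_1<\infty.$$

Integrating (8) against $f_Y$ and summing over $i$ gives $-\mathbb E[y^*f_Y(y^*)\zeta_{i^*}(t^*);\mathcal E]$.

With $A$ the whole space, (8) shows that each bracket in (4) has conditional mean zero. Condition (A.3) then gives $\nabla_\theta F_Y(y)=\int_0^y\nabla_\theta f_Y$ and $\int_0^\infty\nabla_\theta f_Y=0$. The path has finitely many jumps on each compact subinterval of $(0,\infty)$. Thus $\mathbf 1_A(\tau(y))$ equals $\mathbf 1\{y<y^*\}$ on $\mathcal E$ and is constant in $y$ otherwise. It follows that

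$$\mathbb E[\mathbf 1_A(\tau)\nabla_\theta\log f_Y(Y)]=\mathbb E[\nabla_\theta F_Y(y^*);\mathcal E].$$

Adding the two contributions gives

$$\nu(A)=\mathbb E[\nabla_\theta F_Y(y^*)-y^*f_Y(y^*)\zeta_{i^*}(t^*);\mathcal E].$$

Given the path, the window contains $y^*$ with probability $\max(y^*,1/y^*)^{-\gamma}$. The first factor in (5) cancels this probability. □

### Proof of Corollary 2

Let $E_i=YH_i(\tau_i)$. Both $E_i$ and $\lambda_i\tau_i$ are standard exponential. The components of $\zeta_i$ are nonnegative and nondecreasing, and

$$\|\zeta_i(t)\|_1=(1+\alpha)(1/\alpha+\lambda_it).$$

The $i$th bracket in (4) therefore has norm at most $(1+E_i)\|\zeta_i(\tau_i)\|_1$. Its second moment is bounded by a locally bounded function of $\alpha$ alone. The same holds for the gamma score.

The joint density $p_\theta$ of $(Y,\tau)$ is positive and continuously differentiable in $\theta$. For every Borel set $B$,

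$$\int_B\|\nabla p_\theta\|_1\le\big(\mathbb E_\theta\|S\|_1^2\;\mathbb P_\theta(B)\big)^{1/2}.$$

Scheffé's and Vitali's theorems now show that $\nabla p_\theta$ is continuous in $L^1$. Hence $p_\theta$ is differentiable in $L^1$, which gives (A.3).

Both $yf_Y(y)$ and $|\partial_\alpha F_Y(y)|$ are $O(y^{1/\alpha}(1+|\log y|))$ near zero and $O(e^{-y/2})$ near infinity. With $\gamma=1/(2\alpha)$, formula (5) gives

$$\|G\|_1\le C_\alpha(1+\lambda_{i^*}t^*).$$

In case (i), a jump can change the performance only if $t^*<T$, which proves the bound.

In general, $\alpha\lambda_{i^*}t^*\le\log R+\log(1+E_{\max})$, where $E_{\max}$ is the maximum of the $n$ standard exponentials used to start step (ii). The function $\log^2(e+x)$ is concave on $[0,\infty)$, and $\mathbb E[E_{\max}]\le1+\log n$. Jensen's inequality and $\mathbb E[\log^2R]=8\alpha^2$ prove (ii). □

### Proof of Proposition 1

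Here $b(x)=x$. Since $B(x)\ge\max_k|x_k|/\sqrt k$, the field $w$ dominates $b$. Direct differentiation gives $|\operatorname{div}w|\le1$, $|\partial_kw_k|\le1$, and

$$d_w(X)=B(X)\sum_k(\sqrt k-\sqrt{k-1})\,\varepsilon_k-\operatorname{div}w(X).$$

The sum is centered normal with variance at most $\sum_k1/k\le1+\log n$. Also $\mathbb E[e^{\beta B(X)}]=2ne^{\beta^2/2}=e^{\beta^2}$, so $\mathbb P(B(X)>\beta+t)\le e^{-\beta t}$. Thus $\mathbb E[B(X)^2]=O(\log n)$, and the Cauchy–Schwarz inequality gives $\kappa=O(\log n)$.

Since $|\partial_k\log p(X)|\le|\varepsilon_k|+|\varepsilon_{k+1}|$, with $\varepsilon_{n+1}=0$, each $\int|\partial_k\Phi_{k,s}|\,dx$ is $O(\sqrt{n\log n})$. Finally, integrating over $\{x_1>1\}$ and using $w_1\ge|x_1|$ gives

$$\kappa\ge\int_{\{x_1>1\}}p\,d_w\,dx=\int_{\{x_1=1\}}p\,w_1\,dx_2\cdots dx_n\ge(2\pi e)^{-1/2}.$$

So (A.2) holds, and the cost bound in Theorem 3 is $O(\log n)$. □

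### Proof of Theorem 5

*Upper bounds.* Given $Y$, the brackets in (4) are independent and centered. Their second moments are bounded as in the proof of Corollary 2. The component of $S$ for $\alpha$ therefore has second moment $O(n)$, and $\|\nu\|=O(\sqrt n)$. Corollary 2(i) gives $c=O(1)$. All three upper bounds follow from Theorem 2 and the estimator $\widehat D=0$.

*Lower bounds.* We construct order $\sqrt n$ nested increasing sets whose derivatives alternate. Put

$$H(t)=e^{\alpha\lambda t}-1,\qquad\omega(t)=\partial_\alpha\log H(t)=\frac{\lambda t}{1-e^{-\alpha\lambda t}}.$$

The function $\omega$ is strictly increasing. For a constant $C_0$ chosen below, let $\delta=C_0/\sqrt n$ and $K=\lfloor1/(2\delta)\rfloor$. For $j=1,\dots,2K$, let $t_j=T/3$ if $j$ is odd and $t_j=2T/3$ if $j$ is even. Define

$$y_j=2-j\delta\in[1,2],\qquad s_j=\big\lceil n(1-e^{-y_jH(t_j)})\big\rceil.$$

The integers $s_j$ are computed at the nominal $\alpha$ and then held fixed. Let $x_{(s)}$ denote the $s$th smallest coordinate of $x$. The sets

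$$A_j=\{x:x_{(s_l)}>t_l\text{ for all }l\le j\}$$

are increasing and nested.

Put $E_i=-\log U_i$ and $Y_j=E_{(s_j)}/H(t_j)$. The $Y_j$ are nonincreasing along each parity class. Hence

$$\{X\in A_j\}=\{Y<W_j\},\qquad W_1=Y_1,\qquad W_j=\min(Y_{j-1},Y_j)\quad(j\ge2).$$

The order statistic $E_{(s)}$ has mean $\sum_{i=0}^{s-1}(n-i)^{-1}$ and variance $\sum_{i=0}^{s-1}(n-i)^{-2}$. For large $n$, the ratios $s_j/n$ are bounded away from one. Thus $\mathbb E(Y_j-y_j)^2\le C_1/n$, with $C_1$ independent of $j$, $n$, and $C_0$. Chebyshev's inequality gives

$$\mathbb P(Y_{j-1}\le Y_j)\le8C_1/C_0^2. \tag{9}$$

We now differentiate $\mathbb P(X\in A_j)=\mathbb E[F_Y(W_j;\alpha)]$. The function $\log W_j$ is locally Lipschitz in $\alpha$ with a deterministic constant, and $Y_{j-1}\ne Y_j$ almost surely. The functions $yf_Y(y)$ and $\partial_\alpha F_Y(y)$ are continuous and bounded, locally uniformly in $\alpha$. Dominated convergence yields

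$$\nu(A_j)=\mathbb E[\partial_\alpha F_Y(W_j)-W_jf_Y(W_j)\,\omega(t_{l^*})],$$

where $l^*$ is the index attaining $W_j$, and $\partial_\alpha F_Y$ is taken at a fixed argument. By (9) and the bound on $\mathbb E(Y_j-y_j)^2$,

$$\nu(A_j)=\partial_\alpha F_Y(y_j)-y_jf_Y(y_j)\,\omega(t_j)+O(C_0^{-2})+o(1),$$

uniformly in $j$ as $n\to\infty$. Choose $C_0$ large and then $n$ large. Since $y_{2r-1}-y_{2r}=\delta\to0$, we obtain for every $r\le K$

$$\nu(A_{2r-1})-\nu(A_{2r})\ge\Delta:=\frac12\big[\omega(2T/3)-\omega(T/3)\big]\min_{1\le y\le2}yf_Y(y)>0.$$

Lemma 2, with $K\asymp\sqrt n$, gives both lower bounds for $\mathcal M$. The sets $A_{2r-1}\setminus A_{2r}$ are disjoint, so $\|\nu\|\ge K\Delta$. Theorem 2 then gives the lower bound for $\mathcal B$. □
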